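# Factorizing chain graphs one node at a time

Claude

*Autonomous unpublished manuscript*

## Abstract

Buntine's interpretation theorem equates the global Markov property of a chain graph with a factorization, and requires positivity only in the undirected components. This paper gives a short proof from first principles. The Hammersley–Clifford step is replaced by a single operation, repeated at each node: freeze the node and divide. No joint density is needed, so continuous deterministic nodes are covered. When the parents of an undirected component constrain one another, one half of the printed theorem is false. The same proof gives the correct statement for that case, and the exact condition under which the printed one survives is identified.

## 1 Introduction

Chain graphs (Lauritzen & Wermuth, 1989) include both Bayesian and Markov networks. Like these, a chain graph can be read either as a list of independence statements or as a product formula. The two readings agree when the joint density is strictly positive (Frydenberg, 1990; Lauritzen, 1996). Models used in learning often have deterministic nodes, however. To admit them, Buntine (1995, Theorem 2) states the equivalence assuming only that $p(U|parents(U))$ is strictly positive for each chain component $U$ with more than one node.

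The usual proof that factorization implies independence marginalizes the joint density and refactors it over a moralized graph (Buntine, 1995; Studený, 1998). The converse rests on the Hammersley–Clifford theorem (Hammersley & Clifford, 1971; Besag, 1974), and at this step Buntine refers to an earlier paper. The standard short argument passes to the pairwise Markov property, defines potentials by alternating sums, applies Möbius inversion, and shows by cancellation that the potentials of incomplete sets vanish (Grimmett, 1973; Lauritzen, 1996). It is extended to conditional distributions in (Shpitser, 2022). Another short proof for undirected graphs uses a change of measure (Borkar, n.d.).

The proof given here uses none of these steps. It rests on two short arguments. Lemma 1 reduces the global Markov property to a condition on subsets of a single component. Lemma 3 then produces the factors from the identity $g=g^a\cdot(g/g^a)$, where $g^a$ is $g$ with the variable $a$ frozen. Only the elementary rules of conditioning and Fubini's theorem are assumed.

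Both arguments have antecedents. Lemma 1 is a variant of the block-recursive and input-list descriptions of chain graphs (Andersson, Madigan, & Perlman, 1996, 2001; Studený & Bouckaert, 1998). Its induction adapts the one for directed graphs in (Lauritzen, Dawid, Larsen, & Leimer, 1990). Freezing is the "blackening" of Hammersley and Clifford (see Clifford, 1990), and unrolling Lemma 3 gives their potentials. The saving is that these potentials never have to be written down, and none has to be shown to vanish. Closest in spirit is the proof in (Wikipedia, n.d.), which freezes variables to refine one whole factorization against another. Here each factor is split by itself, and the parents of the component are never frozen in the process. This is why conditional positivity is enough.

The statement of the theorem needs care, because its hypothesis has two readings.

- If $p(U|parents(U))$ is a ratio of densities, defined and positive at every configuration, then the parents of $U$ have a positive density. On this reading both halves are proved as stated (Corollary 1).
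- If some configurations of the parents may be impossible, then factorization still implies the Markov property, as stated. The converse is false (Section 5.1). Theorem 1 gives the correct equivalence with no added hypothesis, and Theorem 2 determines exactly when it reduces to the printed one.

On either reading, Buntine's master graph must be acyclic, as he presumes in treating it as a Bayesian network (Section 5.2). Theorem 1 does not need this.

Sections 2 and 3 prove the lemmas, and Section 4 combines them. Section 5 treats the exceptional cases and is not used in the proof.

## 2 Independence

Let $X$ be a finite set of variables, each with values in a standard Borel space, such as a finite set or $\mathbb R^d$. The symbol $p(A|B)$ denotes a conditional distribution, which need not have a density. Functions are measurable and equalities hold almost surely. In particular, a *function of $K$* is anything almost surely equal to an expression in the variables $K$ alone.

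For disjoint sets, $A\perp\!\!\!\perp B\,|\,S$ means that $p(B|A,S)$ is a function of $S$. This relation is symmetric in $A$ and $B$ and passes to their subsets. Irrelevant conditions can be dropped: if $p(W|T)$ is a function of $K$ and $K\subseteq T'\subseteq T$, then $p(W|T')=p(W|T)$.

Let $G$ be a graph on $X$ with directed and undirected arcs. Its *chain components* are the connected components formed by the undirected arcs. It is a *chain graph* if these can be numbered $U_1,\dots,U_n$ so that every directed arc leads to a later component. Fix any such numbering and put $Z_i=U_1\cup\dots\cup U_i$. The *neighbors* of a node are joined to it by undirected arcs, and its *parents* have directed arcs into it. The parents of a set are those parents of its members that lie outside it. Write

$$closure(a)=\{a\}\cup neighbors(a)\cup parents(a),\qquad boundary(W)=\bigcup_{a\in W}closure(a)-W .$$

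A set of nodes is *complete* if every two of them are joined. A *clique* is a maximal complete set.

**Definition 1** *A set $Z$ is ancestral if its boundary is empty. Its moralized graph $G_Z^m$ is obtained by restricting $G$ to $Z$, making $parents(U)$ complete for each chain component $U\subseteq Z$, and forgetting directions. The global Markov property says that $A\perp\!\!\!\perp B\,|\,S$ whenever $S$ separates $A$ from $B$ in $G^m_Z$, where $Z$ is the smallest ancestral set containing the disjoint sets $A,B,S$.*

The first lemma holds for every distribution.

**Lemma 1** *The global Markov property holds if and only if, for every $i$ and every $W\subseteq U_i$,*

$$p(W\,|\,Z_i-W)\ \text{ is a function of }\ boundary(W). \tag{1}$$

**Proof** The set $Z_i$ is ancestral, and moralizing it adds no arc at a node of $U_i$. So $boundary(W)$ separates $W$ from the rest of $Z_i$, and (1) is an instance of the global Markov property.

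Conversely, assume (1). Given a separation in $G^m_Z$, enlarge $A$ to all nodes reachable from it without meeting $S$, and enlarge $B$ to the rest of $Z-S$. It is thus enough to prove $A\perp\!\!\!\perp B\,|\,S$ when $A,S,B$ partition an ancestral set $Z$ and no arc of $G_Z^m$ joins $A$ to $B$. Use induction on $|Z|$, the empty case being trivial.

Let $U$ be the last component in $Z$. Its parents form a complete set in $G^m_Z$, so by symmetry we may suppose that none lies in $B$. Put $W=B\cap U$, and let a prime denote removal of $U$. By the chain rule,

$$p(B|A,S)=p(B'|A,S)\;p(W|A,S,B').$$

Condition (1) for $U$ gives $U\perp\!\!\!\perp B'\,|\,A'\cup S'$, so the first factor equals $p(B'|A',S')$. This is a function of $S'$ by induction, since $Z'$ is ancestral and $G^m_{Z'}$ is a subgraph of $G^m_Z$. By (1) for $W$, the second factor is a function of $boundary(W)$. That set misses $A$ by separation, and misses $B'$ because it lies in $U\cup parents(U)$. It therefore lies in $S$, and both factors are functions of $S$. □

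## 3 Conditional networks

Fix a chain component $U$ with more than one node, and put $P=parents(U)$. Its conditional network $H_U$ is obtained by restricting $G$ to $U\cup P$, making $P$ complete, and forgetting directions. In $H_U$, a node $a\in U$ is joined precisely to the other members of $closure(a)$.

Call $U$ *positive* if $p(U|P)$ has a strictly positive density $k_U$ with respect to a product of $\sigma$-finite measures $\mu_a$, $a\in U$. This is assumed throughout the section. The functions below are functions of $U\cup P$ with values in $(0,\infty)$. One is *free of $a$* if it is a function of $(U\cup P)-\{a\}$.

To *freeze* $a$ is to substitute a constant for it, and the result for $g$ is written $g^a$. The distribution of $U\cup P$ has the same null sets as the product of the $\mu_a$ and $p(P)$. By Fubini's theorem, any finite list of identities therefore remains valid when $a\in U$ is frozen at $\mu_a$-almost any value. Values are always chosen in this way, and for discrete variables any value will do. If $P$ also has a strictly positive density with respect to a product of $\sigma$-finite measures, then its members can be frozen too.

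**Lemma 2** *If $f$ is a function of $K$ and is free of a variable $a$ that can be frozen, then $f$ is a function of $K-\{a\}$.*

**Proof** Equate the two expressions for $f$ and freeze $a$. □

**Definition 2** *A function $g$ splits at $a\in U$ if $g=\alpha_a\beta_a$, where $\alpha_a$ involves only $closure(a)$ and $\beta_a$ does not involve $a$. It is pure at $a$ if one of the two factors can be taken to be $1$, that is, if $g$ is a function of $closure(a)$ or is free of $a$. It is pure if it is pure at every node of $U$.*

The next lemma takes the place of the Hammersley–Clifford theorem.

**Lemma 3** *A function that splits at every node of $U$ is a finite product of pure functions.*

**Proof** Let $g=\alpha_b\beta_b$ for each $b\in U$, with one factor equal to $1$ wherever $g$ is pure. Freeze a node $a\in U$ and write $g=g^a\cdot(g/g^a)$. For every $b$,

$$g^a=\alpha_b^a\,\beta_b^a,\qquad \frac{g}{g^a}=\frac{\alpha_b}{\alpha_b^a}\cdot\frac{\beta_b}{\beta_b^a}.$$

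So both pieces split at every node, and both are pure wherever $g$ was. Both are also pure at $a$: the first is free of $a$, and in the second $\beta_a/\beta_a^a=1$. Do the same to each piece at the next node, and continue through $U$. □

It remains to recognize the pure functions.

**Lemma 4** *Every function of a clique of $H_U$ is pure. If $P$ has a strictly positive density, then every pure function is a function of a clique.*

**Proof** For $a\in U$, a clique either omits $a$ or lies within $closure(a)$. This proves the first claim.

For the second, let $f$ be pure, and take a minimal set $K$ of which it is a function. By Lemma 2, $f$ is free of no member of $K$. So for $a\in K\cap U$ it is a function of $closure(a)$. It is then free of every node outside $closure(a)$, which forces $K\subseteq closure(a)$. Since $P$ is complete, $K$ is complete and lies in a clique. □

## 4 Chain graphs

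The factorization over chain components is

$$p(X)=\prod_{i=1}^n p(U_i\,|\,parents(U_i)). \tag{2}$$

In the absence of densities, such a product means that its factors are sampled in turn. By the chain rule, Equation (2) says that each $p(U_i|Z_{i-1})$ is a function of $parents(U_i)$. This is exactly the case $W=U_i$ of (1).

**Theorem 1** *Let every chain component with more than one node be positive. Then the global Markov property holds if and only if Equation (2) holds and the density $k_U$ of each such component is a finite product of pure functions.*

**Proof** By Lemma 1, the global Markov property can be replaced by (1).

First assume the factorization. Equation (2) gives (1) for singleton components. For a larger component $U=U_i$ and $W\subseteq U$, it shows that the density of $p(W|Z_i-W)$ is $k_U$ normalized over $W$. Each pure factor of $k_U$ is either a function of $closure(a)$ for some $a\in W$, or free of every $a\in W$. By Lemma 2, factors of the second kind can be written without $W$, so they cancel in the normalization. What remains is a function of $W\cup boundary(W)$, which proves (1).

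Now assume (1). Taking $W=U_i$ gives Equation (2). For a node $a$ of a larger component $U$, put

$$\beta_a=\int k_U\,d\mu_a,\qquad \alpha_a=k_U/\beta_a .$$

Both are almost surely positive and finite, and $\beta_a$ does not involve $a$. The function $\alpha_a$ is the conditional density of $a$ given the rest of $U\cup parents(U)$. By (1) with $W=\{a\}$, it is a function of $closure(a)$. So $k_U$ splits at every node, and Lemma 3 applies. □

Buntine's formulation is a regrouping of Equation (2). Merge the singleton components that are connected to one another by directed arcs among singletons. The resulting directed blocks, together with the larger chain components, are the *component subgraphs* $\tau$. The *master graph* has an arc from $\tau$ to $\tau'$ when $\tau$ contains a parent of $\tau'$. His equations for the master graph and the subgraphs are

$$p(X)=\prod_\tau p(\tau|parents(\tau)), \tag{3}$$

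$$p(\tau|parents(\tau))=\prod_{x\in\tau}p(x|parents(x))\qquad\text{for each directed }\tau, \tag{4}$$

$$k_U=\prod_{C\in Cliques(H_U)}f_C(C),\quad f_C>0,\qquad\text{for each undirected }U. \tag{5}$$

His normalizing function of $parents(U)$ has been absorbed into a clique containing that set.

**Corollary 1 (Buntine's Theorem 2)** *Let the master graph be acyclic, and let every chain component with more than one node be positive. Then Equations (3)–(5) imply the global Markov property. The converse holds if the parents of each such component have a strictly positive density.*

**Proof** Number the chain components so that those of each $\tau$ are consecutive, with the $\tau$ ordered along the master graph. Substituting (4) into (3) gives (2). Conversely, under (2) the product of the factors belonging to $\tau$ is the distribution of $\tau$ given all earlier variables. Of these variables it involves only $parents(\tau)$, so (3) and (4) hold. Now apply Theorem 1 and Lemma 4. □

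## 5 Examples of exceptional chain graphs

This section shows that neither qualification in Corollary 1 can be omitted.

### 5.1 Deterministic parents

Take four variables with values in $\{0,1\}$ and the arcs

$$s\to t,\qquad s\to a,\qquad t\to b,\qquad a-b .$$

Let $s$ be a fair bit, let $t=s$, and let $p(a,b|s,t)\propto 2^{sab}$. The component $U=\{a,b\}$ is positive and the master graph is acyclic. The moralized graph of $X$ and the graph $H_U$ are both the four-cycle $s-a-b-t-s$.

The only nontrivial statements required by the global Markov property are $a\perp\!\!\!\perp t\,|\,\{s,b\}$ and $b\perp\!\!\!\perp s\,|\,\{t,a\}$. Both hold because $s=t$. Equation (5) would give

$$p(a,b|s,t)=f_0(s,t)\,f_1(s,a)\,f_2(t,b)\,f_3(a,b),$$

so the odds ratio of $a$ and $b$ would not depend on the parents. But it is $1$ when $s=t=0$ and $2$ when $s=t=1$. Conditional positivity alone therefore does not give a clique factorization. Theorem 1 does apply: the factor $2^{sab}=2^{tab}$ is pure, since it can be computed from either $closure(a)$ or $closure(b)$.

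Zeros are a familiar obstacle to factorization (Moussouris, 1974). Here the obstacle is common information among the parents, in the sense of (Gács & Körner, 1973), which plays a similar role for the intersection axiom (see Boege, 2025). It is the only obstacle.

**Theorem 2** *Fix a component $U$ with more than one node, a distribution for its parents $P$, and measures $\mu_a$, none concentrated at a single point. The following are equivalent.*

*(i) Every positive conditional density $k_U$ that is a product of pure functions satisfies Equation (5).*

*(ii) For every nonempty complete $C\subseteq U$, a real function of $P$ that is a function of $parents(a)$ for each $a\in C$ is a function of $Q_C=\bigcap_{a\in C}parents(a)$.*

**Proof** Assume (ii). Let $f$ be pure, and let $C$ consist of the nodes of $U$ of which $f$ is not free. By Lemma 2, $f$ is a function of $C\cup P$. If $C$ is empty, $f$ is thus a function of a clique.

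Otherwise, $f$ is a function of $closure(a)$ for each $a\in C$. Hence $C$ is complete, and by Lemma 2, $f$ is a function of $C\cup parents(a)$. For almost every value $u$ of $C$, Fubini's theorem and (ii) now show that $f(u,\cdot)$ is a function of $Q_C$. So $f$ equals its average over $p(P|Q_C)$ with $u$ held fixed. This average is a function of the complete set $C\cup Q_C$, which proves (i).

Now let $\theta$ violate (ii) for $C$. Passing to $\arctan\theta$, take it to be bounded. Take the $\mu_a$ to be probability measures, which changes densities only by one-variable factors. For each $a\in C$, let $e_a$ be the indicator of a set of values of $a$ with measure strictly between $0$ and $1$. Define

$$k_U\propto\exp\Big(\theta\prod_{a\in C}e_a\Big).$$

The exponential and its normalizer are both pure. Suppose that (5) holds, and take logarithms. For each $a\in C$ in turn, freeze $a$ once where $e_a=1$ and once where $e_a=0$, and subtract. The left side becomes $\theta$. On the right, only cliques containing $C$ survive, and these meet $P$ within $Q_C$. Freezing the rest of $U$ exhibits $\theta$ as a function of $Q_C$, a contradiction. □

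Condition (ii) can therefore replace the positive density of the parents in Corollary 1. It holds, for instance, whenever all nodes of $U$ have the same parents, however deterministic those parents are.

### 5.2 Cyclic master graphs

Take the chain graph with arcs $a\to b$, $b-c$, $c\to d$ and $a\to d$. Its component subgraphs are $\{a,d\}$ and $\{b,c\}$, and each contains a parent of the other. Equation (3) would read

$$p(a,b,c,d)=p(a,d|c)\,p(b,c|a).$$

Summing over $b$ and $d$ gives $p(a,c)=p(a|c)\,p(c|a)$. For a positive distribution this makes $a$ and $c$ independent.

Now let $a$ and $d$ be independent fair bits. Let $b$ copy $a$ and let $c$ copy $b$, with independent errors of probability $1/4$. This distribution is positive and, by Theorem 1, globally Markov, yet $a$ and $c$ are dependent. For such graphs Equation (2) should be used in place of (3) and (4).

## 6 Conclusion

The interpretation theorem follows from removing one component at a time and freezing one node at a time. No prior theory of Bayesian or Markov networks is used, and the factorization theorems for both are special cases. For learning with deterministic nodes, a model built from Equations (2) and (5) always has the independence properties shown by its graph. It can, however, omit some distributions with those properties when different parents carry the same information.

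## References

Andersson, S. A., Madigan, D., & Perlman, M. D. (1996). An alternative Markov property for chain graphs. In *Uncertainty in Artificial Intelligence 12*. arXiv:1302.3553.

Andersson, S. A., Madigan, D., & Perlman, M. D. (2001). Alternative Markov properties for chain graphs. *Scandinavian Journal of Statistics, 28*, 33–85.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B, 36*, 192–236.

Boege, T. (2025). On the Intersection and Composition properties of conditional independence. arXiv:2504.11978.

Borkar, V. S. (n.d.). A simple proof of the Hammersley–Clifford theorem. *Applicationes Mathematicae*, online first.

Buntine, W. L. (1995). Chain graphs for learning. In *Uncertainty in Artificial Intelligence 11*, 46–54. arXiv:1302.4933.

Clifford, P. (1990). Markov random fields in statistics. In G. Grimmett & D. Welsh (Eds.), *Disorder in Physical Systems*, 19–32. Oxford University Press.

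Frydenberg, M. (1990). The chain graph Markov property. *Scandinavian Journal of Statistics, 17*, 333–353.

Gács, P., & Körner, J. (1973). Common information is far less than mutual information. *Problems of Control and Information Theory, 2*, 149–162.

Grimmett, G. R. (1973). A theorem about random fields. *Bulletin of the London Mathematical Society, 5*, 81–84.

Hammersley, J. M., & Clifford, P. (1971). Markov fields on finite graphs and lattices. Unpublished manuscript.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N., & Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks, 20*, 491–505.

Lauritzen, S. L., & Wermuth, N. (1989). Graphical models for associations between variables, some of which are qualitative and some quantitative. *Annals of Statistics, 17*, 31–57.

Moussouris, J. (1974). Gibbs and Markov random systems with constraints. *Journal of Statistical Physics, 10*, 11–33.

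Shpitser, I. (2022). The Lauritzen-Chen likelihood for graphical models. arXiv:2207.13794.

Studený, M. (1998). Bayesian networks from the point of view of chain graphs. In *Uncertainty in Artificial Intelligence 14*. arXiv:1301.7414.

Studený, M., & Bouckaert, R. R. (1998). On chain graph models for description of conditional independence structures. *Annals of Statistics, 26*, 1434–1495.

Wikipedia (n.d.). Hammersley–Clifford theorem.
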